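# Online Layered Synthesis of Latent Gaussian Trees: An Exact Test for the Supply of Random Bits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moharrer, Wei, Amariucai and Deng gave rates of latent and sign bits at which block codes synthesize each layer of a latent Gaussian tree. We study how many bits are needed when samples are produced online and the entire infinite output must be close to its target in total variation. The Gaussian channels of the tree are fixed and nondegenerate, and the encoder does not see their noise. Let $I$ and $V$ be the mean and variance of the information density of a layer. Suppose $tI+\varphi(t)\sqrt{Vt}$ nats have arrived by time $t$, with $\varphi$ positive and nondecreasing. If $\sum_t t^{-1}\varphi(t)e^{-\varphi(t)^2/2}$ diverges, every encoder produces a law singular to the target. If it converges, a finite head start makes the distance arbitrarily small, provided latent bits arrive at a rate strictly above the earlier latent-rate bound and sign symbols may depend on both kinds of bits.

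## I. Introduction

Suppose we wish to generate independent samples of a Gaussian vector whose dependence is explained by a tree of hidden variables. In the layered approach of [1], random bits select latent values and correlation signs at one layer, and the Gaussian channels of the tree produce the next layer. The main theorem there, [1, Theorem 4], gives two sufficient conditions per layer:
$$R_Y\ge J,\qquad R_Y+R_B\ge I. \tag{1}$$
Here $R_Y$ and $R_B$ are the latent and sign rates, and $J$ and $I$ are mutual informations.

That theorem fixes the number of samples in advance, assumes that all bits are available at the start, and has no converse. We remove the first two restrictions and give a necessary and sufficient condition along the sum-rate boundary of (1), away from its corner.

### A. Motivating Case Study

Take a star with three leaves, each having correlation $1/\sqrt2$ with the hidden node. Then $I$ is one bit. For a fixed accuracy and a known number $N$ of samples, soft covering needs $N+O(\sqrt N)$ bits.

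Now let sampling continue forever, with the first $t$ samples drawn from
$$h+t+c\sqrt{t\log\log t}$$
bits, where $h$ is a constant. Our results give the threshold $c^*=\sqrt{3/2}/\log2\approx1.767$. For $c>c^*$ and large $h$, no test on the whole infinite output has an appreciable advantage in distinguishing it from true samples. For $c<c^*$, every encoder is exposed with probability one by some test, whatever $h$ is.

The lower bound is the harder half. The information density of this star has variance $3/4$, of which only $15/32$ comes from the noise. The rest comes from fluctuations in the input energy, which the encoder controls. We must show that it cannot suppress their rare large excursions without being detected.

### B. Related Works

Block synthesis goes back to Wyner [2] and to Han and Verdú [3]. Cuff [4] developed the soft covering bounds used in [1], including a superposition version. Later refinements concern second-order rates [5], the exact exponent of random codes [6], and exponents of arbitrary codes [7]. For Gaussian targets, Hasan, Wei and Moharrer [8] determined when a latent star minimizes the mutual information, and Yu [9] found the exact common information of a Gaussian pair. These operational results allow a new code for each blocklength.

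Sequential generation has been studied without a noisy channel [10], under a Wasserstein-type criterion [11], and in a channel synthesis model [12]. The closest result in spirit is Kontoyiannis's law of the iterated logarithm for pointwise redundancy in lossy compression [13]. We know of no earlier integral test for channel resolvability.

Our code combines random tree codes [14] with superposition [4]. For independent sums, the series in our criterion is the classical Kolmogorov–Erdős–Feller test [15], [16], and we borrow Erdős's time grid. Locating mass with squared polynomials is the classical Chebyshev–Markov device. See [17] for related uses of orthogonal polynomials with Gaussian mixtures.

### C. Contributions

- One causal code approximates the entire infinite output whenever the series converges and the latent rate exceeds $J$ (Theorem 2). With sign symbols allowed to read both bit streams, this covers the interior of (1) and reaches its sum-rate boundary.
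- The converse holds for every encoder of the given channel that does not see the noise, including variable-length encoders (Theorem 3). The two bounds give an exact zero–one criterion (Corollary 1).
- The main tool is a lower-class theorem for the Gaussian information density under an *arbitrary* input process independent of the noise (Theorem 1).

### D. Paper Organization

Section II defines the model. Section III studies the information density, and Section IV gives the coding theorems. Section V concludes. Proofs are in the appendices.

## II. Problem Formulation

Logarithms are natural, $\circ$ is the entrywise product, and $\|Q-P\|_{TV}=\sup_E|Q(E)-P(E)|$. Positive constants $c,C$ may change from line to line.

### A. The signal model of a layer

The model of [1] can be written as $Y^{(l)}=B^{(l)}\circ U^{(l)}$. The vectors $U^{(L)},\dots,U^{(0)}$ form a Gaussian Markov chain, and $U^{(0)}$ is observed. The sign vectors $B^{(l)}$ are independent of one another and of this chain.

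Fix two consecutive layers. Write $Y,B,U$ for the variables of layer $l+1$, and $X$ for $U^{(l)}$. Then
$$X=AU+Z,\qquad U=B\circ Y\sim N(0,K),\qquad Z\sim N(0,D), \tag{2}$$
with independent noise $Z$. We assume throughout that $K$ and $D$ are positive definite and $A\ne0$. This holds in [1, Theorem 4] when all edge correlations have absolute value in $(0,1)$. We do not need $D$ to be diagonal.

The two conditional mutual informations of that theorem become
$$I=I(U;X),\qquad J=I(Y;X).$$

### B. Online Synthesis Formulation

There are two independent streams of fair bits, one latent and one for signs. A *supply* is a pair of nondecreasing integer sequences $(a_t,b_t)$ with $a_0=b_0=0$. An *online code with head start $h$* consists of deterministic maps giving, at each time $t\ge1$:

- a vector $y_t$, from the first $h+a_t$ latent bits;
- a sign vector, from those bits and the first $b_t$ sign bits.

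Their entrywise product is sent through (2) with fresh noise.

For the converse we allow more. A *generator* is any deterministic procedure that reads fair bits one at a time and emits inputs $U_1,U_2,\dots$, without seeing the noise or the outputs. Let $M_t<\infty$ be the number of bits read when $U_t$ is emitted. It may be random. An online code is a generator with $M_t=h+a_t+b_t$.

Let $Q$ be the law of $(X_1,X_2,\dots)$, and let $P$ be the i.i.d. target law. The *error* is $\|Q-P\|_{TV}$.

As in the proof of [1, Theorem 4], error is measured at the output of each layer. The inputs cannot be included, since they are discrete. Each layer has its own code. If its output is passed down the remaining channels, the joint law of that output and all lower layers has the same error.

## III. Information Density of Layered Synthesis Channels

### A. The case of Gaussian inputs

Using the densities of (2), define
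$$\imath=\log\frac{p(X|U)}{p(X)},\qquad \imath'=\log\frac{p(X|Y)}{p(X)},\qquad V=\operatorname{Var}(\imath).$$
Let $\Sigma=AKA^{\mathsf T}+D$, and let $r_1,\dots,r_k$ be the nonzero eigenvalues of $\Sigma^{-1}(\Sigma-D)$. The next lemma is proved in Appendix A.

**Lemma 1.** *Each $r_j$ lies in $(0,1)$. After linear changes of coordinates, and deletion of unused inputs and pure-noise outputs, the channel is*
$$X_j=\sqrt{r_j}\,U_j+\sqrt{1-r_j}\,Z_j,\qquad 1\le j\le k, \tag{3}$$
*where the noise and the target input are standard Gaussian. In these coordinates,*
$$\imath=I+\tfrac12\sum_j(X_j^2-Z_j^2),\qquad I=-\tfrac12\sum_j\log(1-r_j),\qquad V=\sum_jr_j. \tag{4}$$
*Both $Ee^{\theta\imath}$ and $Ee^{\theta\imath'}$ are finite for $|\theta|\le1$. If every sign pattern has positive probability, then $J<I$.*

### B. The case of arbitrary inputs

For a positive nondecreasing function $\varphi$, put
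$$\Gamma_\varphi(t)=tI+\varphi(t)\sqrt{Vt},\qquad \mathcal S(\varphi)=\sum_{t\ge1}\frac{\varphi(t)}{t}e^{-\varphi(t)^2/2}.$$

Let $(U_t)$ be any input process independent of the noise. Let $\Lambda_t$ be the sum of the values of the function $\imath$ at the first $t$ input–output pairs. Let $L_t$ be the likelihood ratio of $Q$ to $P$ on the first $t$ outputs, and set
$$\mathcal A=\{\sup_tL_t<\infty\}.$$
By the martingale form of the Lebesgue decomposition [18, Section 4.3], $P(\mathcal A)=1$, and the restriction of $Q$ to $\mathcal A$ is absolutely continuous with respect to $P$.

**Theorem 1.** *If $\mathcal S(\varphi)=\infty$, then for every such input process,*
$$\limsup_{t\to\infty}\,[\Lambda_t-\Gamma_\varphi(t)]=\infty\quad\text{almost surely on }\mathcal A.$$

The proof, in Appendix C, detects excursions of the input energy using a bounded function of the output energy. For $\mathbf r=(r_1,\dots,r_k)$ and a standard Gaussian vector $Z$, define
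$$T_{\mathbf r}f(g)=Ef\Big(\big(r_jg_j+\sqrt{1-r_j^2}\,Z_j\big)_{j\le k}\Big),\qquad \beta=\frac{\mathbf r}{\sqrt{2V}}.$$
The operator $T_{\mathbf r}$ is the limiting channel between normalized input and output energies. Appendix B constructs the required function.

**Lemma 2.** *There are $\eta\in(0,1/4)$ and $C$ such that, for every sufficiently large $x$, some $f_x:\mathbb R^k\to\mathbb R$ satisfies*
$$Ef_x(Z)=1,\qquad \|f_x\|_\infty+\operatorname{Lip}(f_x)\le e^{(1/4-\eta)x^2},$$
$$T_{\mathbf r}f_x(g)\le Ce^{|g|^2/2}\,\mathbf 1\{|g-x\beta|^2\le k+1\}\quad\text{for all }g.$$

The exponent must be below $1/4$ for our use of the lemma. This makes the variances of the weighted tests summable while the sum of their means diverges.

## IV. Achievable Supplies for Online Synthesis

### A. Achievability

The following theorem is proved in Appendix D.

**Theorem 2.** *Let $\mathcal S(\varphi)<\infty$. Suppose that, for some $R_Y>J$ and some $C$, the supply satisfies*
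$$(a_t-a_s)\log2\ge R_Y(t-s)-C,\qquad (a_t+b_t)\log2\ge\Gamma_\varphi(t)-C \tag{5}$$
*for all $t>s\ge0$. Then, for every $\varepsilon>0$, some online code with a finite head start has error at most $\varepsilon$.*

*For the linear supply $a_t=\lfloor tR_Y/\log2\rfloor$, $b_t=\lfloor tR_B/\log2\rfloor$, with $R_Y>J$, $R_B\ge0$ and $R_Y+R_B>I$, a head start of $O(\log(1/\varepsilon))$ suffices as $\varepsilon\to0$.*

To obtain block codes in the interior of (1), decrease $R_Y$ slightly, spend the saving on the head start, and stop at time $N$. The error is exponentially small in $N$.

**Remark 1.** We let the sign symbol read the latent bits because $Y$ and $B$ are dependent in general. In [1], signs are drawn separately, and each latent symbol is a list $S$ containing a vector for each sign pattern. Theorem 2 also holds under that convention, with $J$ replaced by $I(S;X)$ (see Appendix D). The converse below covers both conventions.

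### B. Converse and the exact criterion

The next two statements are proved in Appendix E.

**Theorem 3.** *If $\mathcal S(\varphi)=\infty$, every generator satisfies*
$$\|Q-P\|_{TV}\ \ge\ \Pr\Big\{\sup_t\,[M_t\log2-\Gamma_\varphi(t)]<\infty\Big\}.$$
*In particular, $Q$ and $P$ are singular whenever $M_t\log2\le\Gamma_\varphi(t)+O(1)$ almost surely.*

**Corollary 1.** *For each layer, choose $J<R_Y\le I$ and a positive nondecreasing $\varphi$. Give that layer the supply*
$$a_t=\Big\lfloor\frac{tR_Y}{\log2}\Big\rfloor,\qquad b_t=\Big\lfloor\frac{\Gamma_\varphi(t)-tR_Y}{\log2}\Big\rfloor.$$
*Then the infimum of its error over finite head starts and online codes is*
$$\begin{cases}0,&\mathcal S(\varphi)<\infty,\\ 1,&\mathcal S(\varphi)=\infty.\end{cases}$$
*Thus all layers can be synthesized to arbitrary accuracy if and only if all their series converge.*

**Example 1.** If $\varphi(t)^2=2\log\log t+c\log\log\log t$ for large $t$, synthesis is possible exactly when $c>3$. In particular, the supply $tI+\sqrt{2Vt\log\log t}$ is insufficient, but multiplying its second term by any constant greater than one makes it sufficient.

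**Remark 2.** We do not determine the sharp surplus at the corner $R_Y=J$, and we prove no separate converse for the latent stream.

## V. Conclusion

Layered synthesis does not require a known horizon or advance access to all random bits. For the fixed channels of a latent Gaussian tree, and a latent rate above $J$, a single series decides whether a supply at the sum-rate boundary is enough. When it diverges, no choice of codebooks or signs avoids a singular output law.

## Appendix A: Proof of Lemma 1

Take a singular value decomposition of $D^{-1/2}AK^{1/2}$. Its nonzero singular values $d_j$ give (3) with $r_j=d_j^2/(1+d_j^2)$. The deleted outputs are independent of the others and have the same law under $P$ and $Q$. Dividing Gaussian densities gives the formulas for $\imath$ and $I$.

Under the target law, $X_j+Z_j$ and $X_j-Z_j$ are independent. Hence $(X_j^2-Z_j^2)/2$ is $\sqrt{r_j}$ times a product of two independent standard normals. This gives $V$ and
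$$Ee^{\theta\imath}=e^{\theta I}\prod_j(1-\theta^2r_j)^{-1/2}.$$
Jensen's inequality gives $Ee^{\imath'}\le Ee^{\imath}$, and $Ee^{-\imath'}=1$. Convexity covers the intermediate values of $\theta$.

Finally, $I-J=I(B;X|Y)$. For almost every $y$, opposite sign patterns $\pm b$ give distinct output means $\pm A(b\circ y)$. So this information is positive when all patterns occur. ∎

## Appendix B: Proof of Lemma 2

For $0<r<1$, let $s=\sqrt{1-r^2}$ and $\kappa(r)=s^{-1}\operatorname{artanh}s$. Writing $s=\tanh\xi$ gives $r\kappa(r)=\xi/\sinh\xi<1$. Therefore
$$\sum_j\kappa(r_j)\beta_j^2=\frac{\sum_j\kappa(r_j)r_j^2}{2\sum_jr_j}<\frac12.$$
By continuity, choose $0<r'_j<r_j$ and $\delta,\eta>0$ with
$$\frac{1+\delta}{2}\sum_j\kappa(r'_j)\beta_j^2\le\frac14-2\eta. \tag{6}$$
We first construct a function for $T_{\mathbf r'}$.

**Step 1: bounded preimages.** Work in one coordinate, and put
$$s=\sqrt{1-r'^2},\qquad z=\frac{1+s}{1-s},\qquad w=\frac g{\sqrt s}.$$
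Let $H_n$ be the orthonormal Hermite polynomials for the standard Gaussian measure, whose $L^2$ norm is denoted by $\|\cdot\|$. Their generating function is
$$e_\alpha(w)=e^{\alpha w-\alpha^2/2}=\sum_n\frac{\alpha^nH_n(w)}{\sqrt{n!}}.$$
For complex $\alpha,\alpha'$, define a function on $\mathbb R$ by
$$F_{\alpha,\alpha'}(\sqrt s\,y)=\sqrt{1+s}\,\exp\Big(-\frac{y^2}2+\sqrt z(\alpha+\alpha')y-\frac{(\alpha+\alpha')^2}{2(1-s)}+\alpha\alpha'\Big).$$
Integration over $y\sim N(r'w,s)$ gives
$$T_{r'}F_{\alpha,\alpha'}(g)=e_\alpha(w)e_{\alpha'}(w)e^{-(1-s)w^2/2}. \tag{7}$$

Write $\alpha=a+ib$ and $\alpha'=a'+ib'$. The maximum over $y$ of the real part of the exponent defining $F$ is
$$\frac{s(a+a')^2}{2(1-s)}+aa'+\frac{b^2+b'^2+2sbb'}{2(1-s)}\ \le\ \frac z2\big(|\alpha|^2+|\alpha'|^2\big).$$
Extract coefficients in (7) by Cauchy's formula on the circles $|\alpha|^2=n/z$ and $|\alpha'|^2=n'/z$, evaluating at zero for a zero index. By Stirling's formula, $H_nH_{n'}e^{-(1-s)w^2/2}$ has a real preimage under $T_{r'}$ bounded by
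$$C[(n+1)(n'+1)]^{1/4}z^{(n+n')/2}.$$
Now let $\psi$ be a real polynomial of degree at most $n$. Expanding it in Hermite polynomials and applying Cauchy–Schwarz, we find $f$ with
$$T_{r'}f(g)=\psi(w)^2e^{-w^2/2}e^{g^2/2},\qquad \|f\|_\infty\le C(n+1)z^n\|\psi\|^2. \tag{8}$$

**Step 2: a localized polynomial.** For $\tau>0$, the function $e^{-\tau^2/2}e_\tau$ satisfies
$$\big(e^{-\tau^2/2}e_\tau(w)\big)^2e^{-w^2/2}=e^{-(w-2\tau)^2/2}.$$
Its squared Hermite coefficients are the Poisson$(\tau^2)$ probabilities. Let $\psi$ be its truncation at degree $n=\lceil(1+\delta)\tau^2\rceil$. The omitted coefficients start exponentially small in $\tau^2$ and decrease geometrically.

We have $\|wH_i\|=\sqrt{2i+1}$, and $|H_i(w)|\le e^{w^2/4}$ by [19]. It follows that, as $\tau\to\infty$,
$$\|\psi\|\to1,\qquad \|(w-2\tau)\psi\|\to1,\qquad \sup_w\psi(w)^2e^{-w^2/2}\le2. \tag{9}$$

**Step 3: combining the coordinates.** In coordinate $j$, take $\tau_j=x\beta_j/(2\sqrt{s_j})$. Set
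$$\Psi(g)=\Big(k+1-\sum_j(w_j-2\tau_j)^2\Big)\,e^{|g|^2/2}\prod_j\psi_j(w_j)^2e^{-w_j^2/2}.$$
By (9), $E\Psi(Z)\to\prod_j\sqrt{s_j}>0$. Since $s_j<1$, we also have
$$\Psi(g)\le Ce^{|g|^2/2}\,\mathbf 1\{|g-x\beta|^2\le k+1\}.$$

Apply (8) to $\psi_j$ and to $(w_j-2\tau_j)\psi_j$, and take tensor products. This gives $f^\circ$ with $T_{\mathbf r'}f^\circ=\Psi$. Since $\tau_j^2\log z_j=\kappa(r'_j)\beta_j^2x^2/2$, inequality (6) yields
$$\|f^\circ\|_\infty\le Cx^{2k}\prod_jz_j^{n_j}\le Cx^{2k}e^{(1/4-2\eta)x^2}.$$

Finally, let $f_x=T_{(r'_j/r_j)_j}f^\circ/E\Psi(Z)$. The semigroup property gives $T_{\mathbf r}f_x=\Psi/E\Psi(Z)$. These operators preserve Gaussian means, so $Ef_x(Z)=1$. Because $r'_j/r_j<1$, Gaussian smoothing bounds both the supremum and the Lipschitz constant of $f_x$ by $C\|f^\circ\|_\infty$. The lemma follows for large $x$. ∎

## Appendix C: Proof of Theorem 1

We use the coordinates (3). Constants in almost-sure estimates may be random.

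**Step 1: a grid of times.** For $m\ge m_0$, with $m_0$ large, put $t_m=\lfloor e^{m/\log m}\rfloor$. Then
$$\frac1{2\log m}\le\log\frac{t_{m+1}}{t_m}\le\frac2{\log m}.$$
For $m\le m'$, set $\rho_{mm'}=\rho_{m'm}=\sqrt{t_m/t_{m'}}$. We obtain
$$\rho_{mm'}\le\exp\Big(-\frac{m'-m}{4\log m'}\Big),\qquad \sum_{n\ge m_0}\rho_{mn}=O(\log m). \tag{10}$$

With $\eta$ from Lemma 2, define
$$\varphi_m=\max\{\varphi(t_m),\sqrt{2(1-\eta)\log m}\},\qquad \pi_m=\frac{e^{-\varphi_m^2/2}}{\varphi_m},$$
and let $\mathcal M=\{m:\varphi_m^2\le4\log m\}$. We claim that
$$\sum_{m\in\mathcal M}\pi_m=\infty. \tag{11}$$

Outside $\mathcal M$ we have $\pi_m\le m^{-2}$, so it suffices to show $\sum_m\pi_m=\infty$. Suppose the second term attains the maximum infinitely often. As $\pi_m$ is nonincreasing, the partial sums are at least $(m-m_0)\pi_m$, which is unbounded along those indices.

Otherwise, $\varphi_m=\varphi(t_m)$ eventually. The terms of $\mathcal S(\varphi)$ with $t_m<t\le t_{m+1}$ then sum to at most $2\varphi_me^{-\varphi_m^2/2}/\log m$. This is at most $8\pi_m$ on $\mathcal M$ and is $O(m^{-2})$ elsewhere. Thus (11) holds in both cases.

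**Step 2: Gaussian approximation.** Define $G_m,G'_m\in\mathbb R^k$ by
$$G_{m,j}=\frac{\sum_{t\le t_m}(U_{t,j}^2-1)}{\sqrt{2t_m}},\qquad G'_{m,j}=\frac{\sum_{t\le t_m}(X_{t,j}^2-1)}{\sqrt{2t_m}}.$$

Condition on the whole input sequence. Consider coordinate $j$ on the block $(t_{m-1},t_m]$, where the first block starts at time 1. Let $n$ be its length, let $\mathbf u,\mathbf z,\mathbf x\in\mathbb R^n$ be its input, noise and output, and write $r=r_j$.

Let $\zeta$ be the component of $\mathbf z$ along $\mathbf u$, using any direction if $\mathbf u=0$. Put $\chi=|\mathbf z|^2-\zeta^2$. These are independent $N(0,1)$ and $\chi^2_{n-1}$ variables, and
$$|\mathbf x|^2=\big(\sqrt r\,|\mathbf u|+\sqrt{1-r}\,\zeta\big)^2+(1-r)\chi. \tag{12}$$

A standardized sum of $n$ i.i.d. variables with a finite third moment is within $O(n^{-1/2})$ of $N(0,1)$ in Wasserstein-1 distance [20]. Hence the quantile transform $\zeta'$ of $\chi$ is a standard normal with $E|\chi-n-\sqrt{2n}\zeta'|=O(1)$. The Markov and Chebyshev inequalities and the Borel–Cantelli lemma give, almost surely,
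$$\zeta=O(m),\qquad \chi-n=O(m\sqrt n),\qquad \chi-n=\sqrt{2n}\,\zeta'+O(m^2).$$

Call the input sequence *regular* if $|\mathbf u|=\sqrt n+O(m)$ in every coordinate. Under $P$, we have $|\mathbf x|^2=n+O(m\sqrt n)$ almost surely. Absolute continuity and (12) show that the input is regular almost surely on $\mathcal A$.

For a fixed regular input, almost surely,
$$|\mathbf x|^2-n=r(|\mathbf u|^2-n)+2\sqrt{r(1-r)n}\,\zeta+(1-r)\sqrt{2n}\,\zeta'+O(m^2),$$
$$|\mathbf z|^2-n=\sqrt{2n}\,\zeta'+O(m^2).$$
Sum over blocks and use (4). With $\epsilon_m=m^3/\sqrt{t_m}$, we get
$$G'_m=\mathbf r\circ G_m+W_m+O(\epsilon_m), \tag{13}$$
$$\frac{\Lambda_{t_m}-t_mI}{\sqrt{Vt_m}}=\beta\cdot G_m+\lambda W'_m+O(\epsilon_m). \tag{14}$$
Here $\sqrt{t_m}W_m$ and $\sqrt{t_m}W'_m$ have the laws of Brownian motions sampled at the times $t_m$. The coordinates of $W_m$ are independent with variances $1-r_j^2$, and $W'_m$ is standard normal. Also
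$$\lambda^2=V^{-1}\sum_j(r_j-r_j^2/2)=1-|\beta|^2>0.$$

Under $P$, the same coupling gives $G'_m=W''_m+O(\epsilon_m)$, where $\sqrt{t_m}W''_m$ is a sampled standard Brownian motion in $\mathbb R^k$.

**Step 3: the input must make excursions.** For $m\in\mathcal M$, let $F_m=\pi_mf_{\varphi_m}$. Lemma 2 gives
$$\|F_m\|_\infty+\operatorname{Lip}(F_m)\le e^{-(1/4+\eta)\varphi_m^2}\le m^{-1/2-\eta}.$$
All sums in this step run over $m\in\mathcal M$ with $m\le\ell$, and $\ell\to\infty$.

By Hermite expansion, functions of $W_m$ and $W_{m'}$ have correlation at most $\rho_{mm'}$ in absolute value. Therefore (10) implies, for any deterministic vectors $v_m$,
$$\operatorname{Var}\Big(\sum F_m(v_m+W_m)\Big)\le C\sum m^{-1-2\eta}\log m\le C.$$
The same bound holds for $W''$. The errors $O(\epsilon_m)$ are summable, so by the Lipschitz bound they change these sums by an almost surely bounded amount.

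Using (11), we draw two conclusions. First,
$$\frac{\sum F_m(G'_m)}{\sum\pi_m}\to1$$
in $P$-probability, and hence in measure on $\mathcal A$ under the true law. Second, for each regular input, (13) gives
$$\frac{\sum F_m(G'_m)-\sum T_{\mathbf r}F_m(G_m)}{\sum\pi_m}\to0$$
in conditional probability.

Consequently $\sum T_{\mathbf r}F_m(G_m)/\sum\pi_m\to1$ in measure on $\mathcal A$. Let
$$\mathcal M'=\{m\in\mathcal M:|G_m-\varphi_m\beta|^2\le k+1\}.$$
The upper bound in Lemma 2 now shows that, almost surely on $\mathcal A$,
$$\sum_{m\in\mathcal M'}\pi_me^{|G_m|^2/2}=\infty. \tag{15}$$

**Step 4: the noise completes infinitely many excursions.** Regularity and (15) depend only on the input. Fix an input with both properties. For $m\in\mathcal M'$, put
$$\theta_m=\frac{\varphi_m+1/\varphi_m-\beta\cdot G_m}{\lambda},\qquad E_m=\{W'_m\ge\theta_m\},\qquad p_m=\Pr(E_m).$$
Write $G_m=\varphi_m\beta+d_m$ with $d_m$ bounded. Expanding the squares gives
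$$\theta_m=\lambda\varphi_m+O(1),\qquad \theta_m^2=\varphi_m^2-|G_m|^2+O(1).$$
Hence $\theta_m\asymp\sqrt{\log m}$ and $p_m\asymp\pi_me^{|G_m|^2/2}$. By (15), $\sum p_m=\infty$.

Let $m<m'$ and $\rho=\rho_{mm'}$. We bound $\Pr(E_m\cap E_{m'})$ in two cases.

*Far pairs: $m'-m>(\log m')^2$.* Here $\rho\le m'^{-1/4}$ by (10). The derivative of a bivariate normal orthant probability with respect to the correlation is the density at its corner. Therefore
$$\Pr(E_m\cap E_{m'})-p_mp_{m'}\le C\rho\,e^{-(\theta_m^2+\theta_{m'}^2)/2+\rho\theta_m\theta_{m'}}\le C\,\frac{\log m'}{m'^{1/4}}\,p_mp_{m'}.$$

*Near pairs: $m'-m\le(\log m')^2$.* Let $\theta=\min(\theta_m,\theta_{m'})$. The intersection forces $W'_m+W'_{m'}\ge2\theta$. The normal tail at $x$, multiplied by $e^{x^2/2}$, is decreasing. With (10), this gives
$$\Pr(E_m\cap E_{m'})\le(p_m+p_{m'})e^{-(1-\rho)\theta^2/4}\le(p_m+p_{m'})\big(e^{-c(m'-m)}+m'^{-c}\big).$$
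The last factor has a bounded sum over the near partners of any one index.

Let $\sigma_\ell$ be the sum of $p_m$ over $m\in\mathcal M'$ with $m\le\ell$. The two cases give
$$\sum_{m,m'\le\ell}\Pr(E_m\cap E_{m'})\le(1+o(1))\sigma_\ell^2+O(\sigma_\ell).$$
When $\sigma_\ell\to\infty$, the Kochen–Stone lemma [21] bounds $\Pr(E_m\text{ infinitely often})$ below by the limit superior of $\sigma_\ell^2$ divided by this double sum. So $E_m$ occurs infinitely often, almost surely.

Along those indices, (14) gives
$$\Lambda_{t_m}-\Gamma_\varphi(t_m)\ge\frac{\sqrt{Vt_m}}{\varphi_m}-O(m^3)\to\infty.$$
Almost surely on $\mathcal A$, the input has the two properties we fixed. The theorem follows. ∎

## Appendix D: Proof of Theorem 2

**Step 1: the random code.** For every time $t$ and every latent prefix of length $h+a_t$, draw an independent vector from $p_Y$. Given that vector, draw an independent sign vector from $p_{B|Y}$ for each sign prefix of length $b_t$.

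Averaged over the code, the triples $(Y_t,B_t,X_t)$ along the true path are i.i.d. with the target law. Let $\mathcal F$ be the $\sigma$-field they generate. Let $\Lambda_t$ and $\Lambda'_t$ be their partial sums of $\imath$ and $\imath'$.

**Step 2: a bound uniform in time.** For a fixed code, $L_t$ is the average of
$$\prod_{s\le t}\frac{p(X_s|\tilde U_s)}{p(X_s)}$$
over an independent copy of the two bit streams, where $\tilde U_s$ are the inputs of that copy.

Let $n\le t$ be the last time at which the two latent prefixes agree. Let $m\le n$ be the last time at which both kinds of prefix agree. Either is zero if there is no such time.

Given the streams and $\mathcal F$, the factors are independent. Their conditional means are:

- $e^{\imath_s}$ for $s\le m$, since both symbols are shared;
- $e^{\imath'_s}$ for $m<s\le n$, since only the sign is redrawn;
- $1$ for $s>n$, since the input is a fresh $N(0,K)$ vector.

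A given pair $(m,n)$ with $n\ge1$ has probability at most $2^{-h-a_n-b_m}$. Hence, for every $t$,
$$E[L_t\mid\mathcal F]\le1+2^{-h}\Xi,\qquad \Xi=\sum_{0\le m\le n<\infty}2^{-a_n-b_m}e^{\Lambda_m+\Lambda'_n-\Lambda'_m}. \tag{16}$$
The law of $\Xi$ does not depend on $h$.

**Step 3: $\Xi$ is finite.** Set $\Gamma_\varphi(0)=0$. By (5),
$$\Xi\le C\sum_{m\ge0}e^{\Lambda_m-\Gamma_\varphi(m)}\Delta_m,\qquad \Delta_m=\sum_{n\ge m}e^{\Lambda'_n-\Lambda'_m-R_Y(n-m)}. \tag{17}$$
Since $R_Y>J$, Lemma 1 gives $Ee^{\theta(\imath'-R_Y)}<1$ for small $\theta\in(0,1]$. Subadditivity of $x^\theta$ yields $E\Delta_m^\theta\le C$. Thus $\Delta_m\le m^{2/\theta}$ eventually, almost surely.

We use the convergence half of Feller's test [16]. It states that partial sums of centered i.i.d. variables with variance $V$ and a finite third moment are eventually below $\psi(t)\sqrt{Vt}$, almost surely, if $\psi$ is positive and nondecreasing and $\mathcal S(\psi)<\infty$.

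For large $t$, let $\bar\varphi(t)=\min\{\varphi(t),2\sqrt{\log\log t}\}$. This function tends to infinity, and both it and $\bar\varphi-1/\bar\varphi$ are nondecreasing with convergent series. Therefore, eventually and almost surely,
$$\Lambda_m-\Gamma_\varphi(m)\le-\frac{\sqrt{Vm}}{2\sqrt{\log\log m}}.$$
So (17) is finite almost surely.

**Step 4: selecting a code.** For a fixed code, let $\alpha_t=E_Q[L_t^{-1/2}]$ be the Hellinger affinity on the first $t$ outputs. It decreases to a limit $\alpha_\infty$. Jensen's inequality and (16) give
$$E\alpha_\infty\ge E(1+2^{-h}\Xi)^{-1/2}.$$
The right side tends to one as $h\to\infty$, and some code does at least as well as the average. Total variation on the infinite product is the limit of its finite-dimensional values, so that code satisfies
$$\|Q-P\|_{TV}^2\le2(1-\alpha_\infty)\le2E\big[1-(1+2^{-h}\Xi)^{-1/2}\big].$$
This proves the first assertion.

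For the linear supply, (17) holds with $m(R_Y+R_B)$ in place of $\Gamma_\varphi(m)$. Decrease $\theta$ so that also $Ee^{\theta(\imath-R_Y-R_B)}<1$. Since $\Delta_m$ is independent of $\Lambda_m$, we get $E\Xi^\theta<\infty$. The inequality $1-(1+x)^{-1/2}\le x^\theta$ bounds the squared error by $C2^{-\theta h}$. This proves the second assertion.

For Remark 1, draw a list $S$ for each time and latent prefix, and an independent sign for each time and sign prefix. A fresh list gives an $N(0,K)$ input whichever sign selects from it. The three conditional means in Step 2 are therefore unchanged, with $\imath'=\log[p(X|S)/p(X)]$, and the rest of the proof applies. ∎

## Appendix E: Proof of Theorem 3 and Corollary 1

The string of $M_t$ bits read by time $t$ has probability $2^{-M_t}$ and determines the first $t$ inputs. Keeping only its term in the output mixture gives
$$L_t\ge2^{-M_t}e^{\Lambda_t}.$$
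Let $E$ be the event that $M_t\log2-\Gamma_\varphi(t)$ is bounded above. On $E\cap\mathcal A$, the sequence $\Lambda_t-\Gamma_\varphi(t)$ is then bounded above. Theorem 1 implies $\Pr(E\cap\mathcal A)=0$. Since $P(\mathcal A^c)=0$,
$$\|Q-P\|_{TV}\ge Q(\mathcal A^c)\ge\Pr(E).$$
This proves Theorem 3.

The supply in Corollary 1 is nondecreasing and satisfies (5), so Theorem 2 gives the convergent case. It also satisfies $M_t\log2\le\Gamma_\varphi(t)+h\log2$, so Theorem 3 gives the divergent case. ∎
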